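# Sequential Decision Making with Vector Outcomes and Arbitrary Excuse Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player repeatedly chooses among actions with vector outcomes, and is paid a quasiconcave function of the average outcome. Azar, Feige, Feldman and Tennenholtz compare the player with the best fixed mixed strategy on the worst block in a collection of *excuse blocks*. They show that this benchmark can be matched when the $T$ rounds are split into intervals of length $\sqrt T$.

We determine all collections for which it can be matched. We associate a covering cost $\Gamma$ with every collection, give a strategy with regret $O(\Gamma)$, and prove that sublinear regret is possible if and only if $\Gamma=o(T)$. For every collection of intervals, $\Gamma$ is the minimax regret up to logarithmic factors. We also show that regret $\Omega(T^{3/4})$ is unavoidable with 20 actions in dimension 3, even if every interval is an excuse block. For fixed mixed strategies, this answers a question of Azar et al. Finally, we show that regret $\tilde O(T^{3/4})$ is attainable when the block boundaries are chosen in hindsight.

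**Keywords:** expert; vector outcome; approachability; minimax regret

## 1. INTRODUCTION

We work in the model of Azar, Feige, Feldman and Tennenholtz [2]. A player has $m\ge2$ actions and plays for $T\ge2$ rounds. In round $t$, action $i$ has an outcome $O_{i,t}\in\mathbb R^d$ of Euclidean norm at most 1. We write $O_t$ for the matrix with these columns. The outcomes are fixed in advance, but the player sees $O_t$ only after choosing the action for round $t$.

At the end the player receives $f(V)$, where $V$ is the average outcome of the chosen actions. The known function $f:\mathbb R^d\to\mathbb R$ is *admissible*: it is quasiconcave, has Lipschitz constant $c$, and maps the unit ball into $[-1,1]$.

A *block* is a nonempty set of rounds. For a block $B$ and a nonempty collection $\mathcal B$ of blocks, let
$$v(B)=\max_\alpha f\Big(\frac1{|B|}\sum_{t\in B}O_t\alpha\Big),\qquad g(\mathcal B)=\min_{B\in\mathcal B}v(B),$$
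where $\alpha$ ranges over *fixed mixed strategies*, that is, distributions over actions. The *regret* is $T\,(g(\mathcal B)-\mathbb Ef(V))$. We denote by $R_{m,d}(\mathcal B)$ the minimax regret for the hardest admissible $f$ with $c=1$. Removing blocks from $\mathcal B$ can only raise the benchmark.

For example, an advertiser may be confident that each business day has some good bidding mix, and likewise each weekend and each promotion. Such blocks have different sizes, they overlap, and they need not be intervals. Does this knowledge suffice for running a good campaign?

The main theorem of [2] gives a positive answer for the *medium size blocks*, which split the rounds into $\sqrt T$ equal intervals. The regret there is $\tilde O(T^{3/4})$, and the exponent is tight. The same paper gives a negative answer for the collection of all single rounds, prefixes and suffixes. We answer the question for every collection.

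### 1.1 The covering cost of a collection

**Definition 1.** A *layer* is a finite sequence of *entries* $(B_j,C_j,w_j)$. Here $B_j\in\mathcal B$, the *core* $C_j$ is a nonempty subset of $B_j$, the weight $w_j$ is nonnegative, and $\max C_j<\min C_{j+1}$. The *load* of the layer is the vector $\sum_jw_j\mathbf 1_{B_j}\in\mathbb R^T$. Its *cost* is
$$\sum_jw_j\Big(\sqrt{|B_j|\ln m}+|B_j\setminus C_j|\Big)+\Big(\sum_jw_j^2|B_j|^2\Big)^{1/2}.$$
A *cover* is a finite, possibly empty, list of layers. Its *defect* is the $\ell_1$ distance between its total load and the all-ones vector $\mathbf 1$. Its cost is its defect plus the costs of its layers. The *covering cost* $\Gamma_m(\mathcal B)$ is the infimum of the costs of all covers.

The three terms in the cost of a layer pay for learning within each block, for ignoring rounds outside the cores, and for the drift that accumulates from block to block.

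The empty cover costs $T$. A cover whose total load sums to $W$ costs at least $|T-W|+W\sqrt{\ln2/T}$. Hence
$$\sqrt{T\ln 2}\le\Gamma_m\le T.$$
Also $\Gamma_2\le\Gamma_m\le\sqrt{\log_2m}\;\Gamma_2$.

**Example 1.** A partition into intervals of length $\ell$ forms a single layer with unit weights, so $\Gamma_m\le T\sqrt{\ln m/\ell}+\sqrt{T\ell}$. For medium size blocks this is $O(T^{3/4}\sqrt{\ln m})$.

**Example 2.** Split each medium size block into three equal parts, and let $\mathcal B$ consist of the unions of two parts of the same block. Every disjoint subcollection misses a third of the rounds. Nevertheless, three layers with weights $1/2$ give $\Gamma_m=O(T^{3/4}\sqrt{\ln m})$.

**Example 3.** Let $\mathcal B$ consist of all single rounds, prefixes and suffixes. A prefix or suffix that meets the middle third has at least $T/3$ rounds. In one layer, at most six such entries have $|C_j|>|B_j|/2$. The load that a layer puts on the middle third is therefore at most $\sqrt6$ times its cost, and $\Gamma_m=\Omega(T)$.

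### 1.2 Main theorem

**Theorem 1.** *Let $\mathcal B$ be any collection of blocks, and write $\Gamma_m=\Gamma_m(\mathcal B)$.*

1. *For every admissible $f$, in any dimension, there is a randomized strategy with regret at most $5c\,\Gamma_m$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ it achieves*
$$f(V)\ge g(\mathcal B)-\frac cT\Big(4\Gamma_m+\sqrt{8T\ln(2/\delta)}\Big).$$
2. *Suppose that all blocks are intervals and $m\le T$. For an absolute constant $m_0$:*
   - *(a) if $d\ge\log_2T$ and $m\ge m_0\ln T$, then $R_{m,d}(\mathcal B)=\Omega(\Gamma_m/\sqrt{\ln T})$;*
   - *(b) if $d\ge2$ and $m\ge m_0\ln^2T$, then $R_{m,d}(\mathcal B)=\Omega(\Gamma_m/\ln^{5/2}T)$.*
3. *For every $\epsilon>0$ there are $\epsilon'>0$ and $T_0$, depending only on $\epsilon$, such that if $T\ge T_0$ and $\Gamma_5\ge\epsilon T$, then $R_{5,2}(\mathcal B)\ge\epsilon'T$.*

The constants hidden in part 2 are absolute. Parts 1 and 3 give the promised characterization.

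**Corollary 1.** *Fix $m\ge5$ and $d\ge2$, and let $\mathcal B_T$ be an arbitrary collection for each horizon $T$. The benchmark $g(\mathcal B_T)$ can be matched with regret $o(T)$ for every admissible $f$ if and only if $\Gamma_2(\mathcal B_T)=o(T)$.*

Examples 1 and 3 recover the positive and negative results of [2] for fixed mixed strategies. Example 2 is a collection for which no argument based on a single partition works. Overlapping layers matter even for intervals, as the next proposition shows. Its proof is in Appendix A.

**Proposition 1.** *For infinitely many $T$ there is a collection of intervals with $\Gamma_2=O(T^{3/4})$ in which every disjoint subcollection has $\Gamma_2=\Omega(T^{7/9})$.*

Azar et al. prove $\Omega(T^{3/4})$ lower bounds for small intervals, binary tree blocks, sliding windows, and the collection of all intervals. For the last of these their construction uses dimension of order $\sqrt T$. They ask whether such bounds hold when the dimension and the number of actions are constant. Against fixed mixed strategies, the comparison class of their main theorem, all of them do.

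**Theorem 2.** *For every collection $\mathcal B$ of intervals, including the collection of all intervals, $R_{20,3}(\mathcal B)\ge T^{3/4}/2500$.*

Section 4 strengthens the main theorem of [2] in a second direction. One strategy attains regret $\tilde O(T^{3/4})$ against all partitions into $O(\sqrt T)$ intervals of length $O(\sqrt T)$ at once.

We make no claims about running time. For collections that contain blocks other than intervals, our lower bound is only qualitative.

### 1.3 Related work

The strategy of [2] combines expert algorithms with Blackwell approachability [5]. The closest later work is that of Mannor, Perchet and Stoltz [11]. They minimize scalar regret on consecutive blocks of lengths $1,2,3,\dots$, steering by the accumulated difference between the player's outcome and a response to each block. This gives the rate $T^{-1/4}$ without knowledge of the target. A related idea appears in the response-based approachability of Bernstein and Shimkin [4].

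Our treatment of one layer is the scheme of [11], with weights and cores added, and we claim no novelty for the bound in Example 1. What is new is the combination of overlapping layers, and the proof that the resulting bound governs every collection in the sense of Theorem 1.

Window benchmarks also occur in learning with budgets. Liakopoulos et al. [10] compete with a fixed strategy that is feasible on all windows of a given length. Braverman et al. [6] study bandits with one knapsack constraint. They obtain regret $\tilde O(T/\sqrt\ell+\sqrt{T\ell})$ for disjoint windows of length $\ell$, and a matching lower bound based on an unbiased random walk. Our lower bounds share this use of a martingale, but must serve an arbitrary family of overlapping blocks.

Zhang et al. [15] compare approachability under blockwise and sliding window feasibility. In the scalar setting, Wang, Zhao and Zhou [14] use weighted covers by intervals in relating interval regret to dynamic regret. Marinov et al. [12] obtain rates $T^{-1/4}$ and $T^{-1/3}$ for opportunistic approachability. Their target depends on the convex hull of the opponent's moves, which amounts to allowing every weighted average of rounds as an excuse.

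We borrow several other ideas. Ruling out trading profits by a martingale price is standard in finance, for example in [9]. Walks whose steps are orthogonal to the current position appear in the lower bounds of [1]. Section 4 uses Bregman tracking in the manner of [8], and a slowly moving dual vector as in [6, 10].

## 2. ARBITRARY EXCUSE BLOCKS

In this section we prove the upper bound. We use two standard facts.

- For $n$ rounds with losses in $[-1,1]$, exponential weights produces distributions whose total loss exceeds that of every fixed mixed strategy by at most $\sqrt{2n\ln m}$ [7, Theorem 2.2].
- A sum of $T$ martingale differences in a Euclidean space, each of norm at most 2, has norm at least $a$ with probability at most $2e^{-a^2/(8T)}$ [13, Theorem 3.5].

We first handle one layer.

**Lemma 1.** *For every layer there is a deterministic online procedure that proposes a distribution $p_t$ in each round of each core, with the following guarantee. There are points $q_j$ in the unit ball with $f(q_j)\ge v(B_j)$ and*
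$$\Big\|\sum_jw_j\Big(\sum_{t\in C_j}O_tp_t-|B_j|q_j\Big)\Big\|\le2A+2Q+\sum_jw_j|B_j\setminus C_j|,$$
*where $A=\sum_jw_j\sqrt{2|B_j|\ln m}$ and $Q^2=\sum_jw_j^2|B_j|^2$.*

*Proof.* Set $D_0=0$. On $C_j$, run a fresh copy of exponential weights with losses $\langle D_{j-1},O_{i,t}\rangle/\|D_{j-1}\|$, or with zero losses if $D_{j-1}=0$. Let $X_j=\sum_{t\in C_j}O_tp_t$ and $M_j=\sum_{t\in C_j}O_t$.

When $C_j$ ends, choose a distribution $\alpha_j$ and a vector $e_j$ with $\|e_j\|\le|B_j\setminus C_j|$ so as to maximize $f(q_j)$, where
$$q_j=(M_j\alpha_j+e_j)/|B_j|.$$
This point lies in the unit ball. The best mixed strategy for $B_j$, together with its total outcome on $B_j\setminus C_j$, is one of the candidates. Hence $f(q_j)\ge v(B_j)$. Now set
$$D_j=D_{j-1}+w_j(X_j-M_j\alpha_j).$$
This vector is known before $C_{j+1}$ starts.

The guarantee of exponential weights and the bound $\|X_j-M_j\alpha_j\|\le2|B_j|$ give
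$$\|D_j\|^2\le\|D_{j-1}\|^2+2\|D_{j-1}\|\,w_j\sqrt{2|B_j|\ln m}+4w_j^2|B_j|^2.$$
Summing, $D=\max_j\|D_j\|$ satisfies $D^2\le2AD+4Q^2$, so $D\le2A+2Q$. The vector in the lemma is the last $D_j$ minus $\sum_jw_je_j$. □

*Proof of Theorem 1, part 1.* Fix a cover of cost at most $\frac54\Gamma_m$, and let $E$ be its defect. Sums over entries $(B,C,w)$ below range over all its layers. Put $W=\sum w|B|$ and $U=\sum w|B\setminus C|$. Then $|W-T|\le E$. If $W=0$, the cover costs $T$, and the claim holds because $f$ varies by at most $2c$ on the unit ball. So assume $W>0$.

Simulate the procedure of Lemma 1 on all layers in parallel. Let $n_t$ be the total weight of the entries whose core contains $t$. Let $x_t$ be the weighted average of their proposals, or any distribution if $n_t=0$. The player samples an action from $x_t$.

Let $q$ be the average of the points from Lemma 1, with weights $w|B|/W$. By quasiconcavity, $f(q)\ge g(\mathcal B)$. Since $\sum_t|1-n_t|\le E+U$, we have
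$$\begin{aligned}\Big\|\sum_tO_tx_t-Tq\Big\|&\le\sum_t|1-n_t|+\Big\|\sum_tn_tO_tx_t-Wq\Big\|+|W-T|\\&\le2E+2U+\sum_{\text{layers}}(2A+2Q).\end{aligned}$$
This is at most three times the cost of the cover, and so at most $\frac{15}4\Gamma_m$.

The sampling error $TV-\sum_tO_tx_t$ is a sum of martingale differences, each with norm at most 2 and second moment at most 1. Its expected norm is at most $\sqrt T\le\frac54\Gamma_m$. With probability at least $1-\delta$ its norm is at most $\sqrt{8T\ln(2/\delta)}$. The Lipschitz condition gives both claims. □

## 3. LOWER BOUNDS

In all our constructions the player pays a fee in every round and may trade in a fair market. No online strategy profits from the market in expectation. Yet on each excuse block, some fixed mixed strategy earns enough to cover the fees.

### 3.1 Markets and fees

A *market* consists of the following processes, adapted to a filtration $(\mathcal F_t)$ on a finite probability space:

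- a *price* $\theta_t\in\mathbb R^{d-1}$, which is a martingale with $\|\theta_t\|\le1$;
- for each action, a *sale* $z_{i,t}\in\mathbb R^{d-1}$ with $\|z_{i,t}\|\le1$;
- for each action, a *bet* $\xi_{i,t}\in[-1,1]$ with $\mathbb E[\xi_{i,t}\mid\mathcal F_{t-1}]=0$;
- a *fee* $\varphi_t\in[-1,1]$.

Unspecified sales and bets are zero. The *income* of action $i$ in round $t$ is $\langle\theta_t,z_{i,t}\rangle+\xi_{i,t}$. A block is *paid* if some fixed mixed strategy has total sale zero on it, and total income at least the total fee.

**Lemma 2.** *For every market with at most $m$ actions,*
$$R_{m,d}(\mathcal B)\ge\tfrac18\,\mathbb E\sum_t\varphi_t-T\Pr[\text{some }B\in\mathcal B\text{ is not paid}].$$

*Proof.* Duplicate actions if necessary. Define
$$O_{i,t}=\tfrac14\big(z_{i,t},\ \langle\theta_t,z_{i,t}\rangle+\xi_{i,t}-\varphi_t\big),\qquad f(z,s)=\tfrac12(s-\|z\|).$$
The outcomes have norm at most $\sqrt{10}/4<1$. The function $f$ is concave and admissible with $c=1$. A paid block has $v(B)\ge0$, and every block has $v(B)\ge-1$.

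Fix the player's coins, so that the chosen action $i_t$ is $\mathcal F_{t-1}$-measurable. Since $\|z\|\ge\langle\theta_T,z\rangle$ for every $z$,
$$8Tf(V)\le\sum_t\big(\langle\theta_t-\theta_T,z_{i_t,t}\rangle+\xi_{i_t,t}-\varphi_t\big).$$
The first term has mean zero given $\mathcal F_t$, and the second has mean zero given $\mathcal F_{t-1}$. So the claimed regret holds on average over the market, and hence for some fixed outcome sequence. □

The fees come from duality. For $y\in\mathbb R^T$ write $y(B)=\sum_{t\in B}y_t$.

**Lemma 3.** *There is $y\in[-1,1]^T$ with $\sum_ty_t=\Gamma_m(\mathcal B)$ such that, for every layer, $\sum_jw_jy(B_j)$ is at most the cost of the layer.*

*Proof.* For $u\in\mathbb R^T$, define $N(u)$ like $\Gamma_m$, but measure the defect from $u$ instead of $\mathbf 1$. Scaling weights and concatenating covers shows that $N$ is positively homogeneous and subadditive. Also $0\le N(u)\le\|u\|_1$.

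By the Hahn–Banach theorem there is $y$ with $\langle y,u\rangle\le N(u)$ for all $u$, and with equality at $u=\mathbf 1$. In particular $\|y\|_\infty\le1$. If $u$ is the load of a layer, then $N(u)$ is at most the cost of that layer. □

### 3.2 Collections of intervals

*Proof of Theorem 1, part 2.* Take $y$ from Lemma 3, and let
$$b(B)=\max\{0,\ y(B)-\sqrt{|B|\ln m}\}/|B|\in[0,1].$$
Pairwise disjoint intervals $B_j\in\mathcal B$ form a layer with $C_j=B_j$ and $w_j=b(B_j)/|B_j|$. For this layer, Lemma 3 reads $\sum_jb(B_j)^2\le(\sum_jb(B_j)^2)^{1/2}$. Therefore
$$\sum_jb(B_j)^2\le1\quad\text{for all pairwise disjoint }B_j\in\mathcal B.\tag{1}$$

We treat the two cases together. Let $\nu=1/(64\ln T)$.

- In case (a), set $p=1$ and $\kappa^2=\nu/7$.
- In case (b), set $p=\lceil4\log_2T\rceil$ and $\kappa^2=\nu/(7p\log_2T)$.

*Frames.* A *scale* is a number $h\in\{1,2,4,\dots\}$ with $4ph\le T$. There are at most $\log_2T-1$ scales. At scale $h$, divide the rounds into consecutive *cells* of $2h$ rounds, and group the cells into consecutive *frames* of $p$ cells. An incomplete last frame is ignored.

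A block with $|B|\ge4p$ has a unique scale with $4ph\le|B|<8ph$. It contains a frame of that scale, and we assign it to one such frame $F$. At that scale, $B$ meets only frames whose index is within 3 of the index of $F$.

Let $\sigma(F)$ be the largest $b(B)$ among the blocks assigned to $F$, or 0 if there are none. At any one scale, blocks assigned to frames whose indices differ by at least 7 are disjoint. By (1), $\sum_F\sigma(F)^2\le7$ at every scale.

*The price.* In case (a), each scale has its own price coordinate. In case (b), all scales share one coordinate. The price starts at 0. Between the two halves of each cell of each frame $F$, the coordinate of that scale jumps by $\pm\kappa\sigma(F)$, with independent fair signs. Jumps of different scales occur at different times.

The coordinates of $\theta_t$ are independent. Each is a weighted sum $X$ of fair signs with variance at most $\nu$. For a standard Gaussian $Z$ independent of $X$,
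$$\mathbb Ee^{X^2/(4\nu)}=\mathbb Ee^{ZX/\sqrt{2\nu}}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
At most $\log_2T$ coordinates are used, so $\Pr[\|\theta_t\|\ge1/2]\le\sqrt T\,e^{-1/(16\nu)}=T^{-7/2}$.

Freeze the price as soon as its norm reaches $1/2$. The frozen price is a martingale in the unit ball, and it differs from the original with probability at most $T^{-2}$. We analyze the original price and add this probability at the end.

*Trading actions.* For each scale and each residue modulo $4p$, one action trades in the cells whose index has that residue. It sells $-1$ unit of the scale's coordinate in each round of the first half of such a cell, and $+1$ unit in each round of the second half. A second action does the opposite. This uses at most $8p\log_2T$ actions.

Let $B$ be assigned to $F$, and consider a cell of $F$. No other cell of its scale and residue meets $B$. The two corresponding actions therefore have total sale zero on $B$. Their incomes on $B$ are $\pm Y$, where $Y$ depends only on jumps inside the cell, and the central jump has coefficient $h$.

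In case (a), $|Y|=h\kappa\sigma(F)$. In case (b), condition on all signs except the $p$ central signs of $F$. Each cell then has $|Y|\ge h\kappa\sigma(F)$ with probability at least $1/2$, independently of the others. In both cases, with probability at least $1-T^{-4}$, some action has total sale zero on $B$ and income at least
$$h\kappa\sigma(F)\ge\frac\kappa{8p}\,|B|\,b(B).\tag{2}$$

*Betting actions.* Add $\lceil43\ln T\rceil$ actions whose bets are independent fair signs. A sum of $n$ fair signs has fourth moment at most $3n^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32$. So for each $B$, with probability at least $1-T^{-4}$, some betting action earns at least $\sqrt{|B|}/2$.

*Fees.* Set $\varphi_t=\gamma y_t$, where
$$\gamma=\min\Big\{\frac\kappa{16p},\ \frac1{4\sqrt{p+\ln m}}\Big\}.$$
If $|B|<4p$ or $y(B)\le2\sqrt{|B|\ln m}$, then $y(B)\le2\sqrt{(p+\ln m)|B|}$, and a betting action pays for $B$. Otherwise $|B|\,b(B)\ge y(B)/2$, and (2) pays for $B$.

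There are at most $T^2$ intervals, so all blocks are paid with probability at least $1-3T^{-2}$. Lemma 2 gives $R_{m,d}(\mathcal B)\ge\gamma\Gamma_m/8-3/T$. Here $\gamma=\Omega(\ln^{-1/2}T)$ in case (a) and $\gamma=\Omega(\ln^{-5/2}T)$ in case (b). The term $3/T$ is negligible, since $\Gamma_m\ge\sqrt{T\ln2}$ and a large $m_0$ forces $T$ to be large. □

**Remark.** Every block in this proof is paid by a single action. Part 2 therefore holds also against pure strategies.

### 3.3 General collections

*Proof of Theorem 1, part 3.* We may assume $\epsilon\le1$. Let $\eta=\epsilon/10$ and $n=T_0=\lceil2/\eta^2\rceil$. Divide the rounds into $n$ consecutive *periods*, each of length at most $2T/n$. Call $B$ *local to period $j$* if $|B|>n$ and at most $\eta|B|$ of its rounds lie outside that period. Such a block has $\sqrt{|B|\ln5}\le\eta|B|$.

Take $y$ from Lemma 3 with $m=5$. Let $b_j\in[0,1]$ be the least nonnegative number such that $y(B)\le(b_j+2\eta)|B|$ for all $B\in\mathcal B$ local to period $j$. For each $j$ with $b_j>0$, take a block $B_j$ that attains equality. Use its intersection with period $j$ as its core, and $b_j/|B_j|$ as its weight. Applying Lemma 3 to this layer gives $\sum_jb_j^2\le1$, so $\sum_jb_j\le\sqrt n$.

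For $t$ in period $j$, put $y'_t=y_t-b_j-3\eta\in[-3,1]$. Then
$$\sum_ty'_t\ge\epsilon T-2T/\sqrt n-3\eta T\ge\epsilon T/2.$$
A block local to period $j$ satisfies
$$y'(B)\le\big(b_j+2\eta-(1-\eta)b_j-3\eta\big)|B|\le0.$$
Let the fee be $\gamma y'_t$, where $\gamma=\eta4^{-n-1}\le n^{-2}$. The total fee of any block is at most $\gamma|B|$.

The price in period $j$ is the scalar $\sum_{i\le j}s_i2^{-i}$, where $s_i$ is a fair sign drawn in the first round of period $i$. This is an odd multiple of $2^{-j}$, so prices in different periods differ by at least $2^{-n}$.

Three actions sell $1$, $-1$ and $\theta_t$, respectively. Two more actions have bets $\xi_t$ and $-\xi_t$. The $\xi_t$ are independent, equal to $1$ with probability $1/(n+1)$ and to $-1/n$ otherwise. Every block is paid:

- A local block is paid by the equal mixture of the two betting actions.
- If $|B|\le n$, then $\sum_{t\in B}\xi_t$ is at least $1/n$ when some term equals 1, and at most $-1/n$ otherwise. So one betting action earns at least $1/n\ge\gamma|B|$.
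- For any other block, two independent uniform rounds $t,t'\in B$ lie in different periods with probability at least $\eta$. Let $\bar\theta$ be the average price on $B$. Give weight $1/2$ to the sale $\theta_t$, and weights $(1\mp\bar\theta)/4$ to the sales $\pm1$. This mixture sells $(\theta_t-\bar\theta)/2$, which sums to zero. It earns
$$\tfrac12\sum_{t\in B}(\theta_t-\bar\theta)^2=\tfrac14|B|\,\mathbb E_{t,t'}(\theta_t-\theta_{t'})^2\ge\gamma|B|.$$

Lemma 2 gives the claim with $\epsilon'=\gamma\epsilon/16$. □

The value function in Lemma 2 does not depend on $T$ or on $\mathcal B$, so Corollary 1 follows.

### 3.4 Constant dimension and a constant number of actions

With a constant number of independent actions, a union bound over all intervals is no longer available. We instead use two identities that hold on every sample path.

*Proof of Theorem 2.* Let $h=\lceil\sqrt T\rceil$ and $\sigma=1/(4\sqrt h)$. Divide the rounds into at most $h$ cells of $h$ rounds, the last possibly shorter. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of the plane.

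In the first round of each cell draw a *direction* with a fair sign: $\pm\mathbf e_1$ in odd cells and $\pm\mathbf e_2$ in even cells. The price starts at 0, and in that round it moves by $\sigma$ times the direction. Let $u_t$ be the direction of the cell containing $t$. The fee is $\sigma/40$ per round.

If the price in a cell has norm at least $1/2$, the market closes at the end of that cell. From then on the price is constant, and all sales, bets and fees are zero. The price thus stays in the unit ball. By Doob's inequality, the market closes with probability at most $4h\sigma^2=1/4$.

We show that every interval is paid. Closed rounds contribute nothing, so it suffices to consider an interval $B=[a,b]$ of open rounds.

*Short intervals: $|B|<3h$.* Take two partitions of the rounds into windows of length at most $6h$. One has its cuts at the even multiples of $3h$, and the other at the odd multiples. Then $B$ lies within a window of one of them.

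In each window run a planar walk from $S_0=0$, with one step per round. Each step is a unit vector orthogonal to the current position, with a fresh fair sign. For each partition, four actions have as their bets the two coordinates of the current step and their negatives.

On every path $\|S_i\|=\sqrt i$. Hence for $i<j\le6h$,
$$\|S_j-S_i\|\ge\sqrt j-\sqrt i\ge\frac{j-i}{2\sqrt{6h}}.$$
So one of these eight actions earns at least $|B|/(2\sqrt{12h})\ge\sigma|B|/40$ on $B$.

*Long intervals: $|B|\ge3h$.* Add twelve actions, with sales $\pm\mathbf e_k$ and $\pm\langle\mathbf e_l,u_t\rangle\mathbf e_k$ for $k,l\in\{1,2\}$. A bar will denote an average over $B$.

Let $\phi_t=\frac\sigma h\sum_{r\le t}u_r$. Choose a unit vector $e$ orthogonal to $\phi_{a-1}-\bar\theta$, and put $s_t=\langle e,u_t\rangle$. The sale $(s_t-\bar s)e$ is a combination of the twelve actions, with fixed nonnegative coefficients that sum to at most $2+\sqrt2<4$. So a fixed mixed strategy sells $\frac14(s_t-\bar s)e$, with its unused weight split equally between two opposite actions. Its total sale on $B$ is zero, and its income is
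$$\tfrac14\sum_{t\in B}s_t\langle e,\theta_t-\bar\theta\rangle.$$

If $t$ is the $i$th round of its cell, then
$$\theta_t=\tfrac12(\phi_{t-1}+\phi_t)+\sigma\lambda_tu_t,\qquad\text{where }\lambda_t=1-\frac{i-1/2}h>0.$$
Put $\psi_t=\langle e,\phi_t-\bar\theta\rangle$. Then $\psi_t-\psi_{t-1}=\sigma s_t/h$, and $\psi_{a-1}=0$ by the choice of $e$. Telescoping gives
$$\sum_{t\in B}s_t\langle e,\theta_t-\bar\theta\rangle=\frac h{2\sigma}\big(\psi_b^2-\psi_{a-1}^2\big)+\sigma\sum_{t\in B}\lambda_ts_t^2\ \ge\ \sigma\sum_{t\in B}\lambda_ts_t^2.$$

The $\lambda_t$ sum to $h/2$ over a full cell, and the values of $s_t^2$ in two consecutive cells add up to 1. So each pair of consecutive full cells contributes $\sigma h/2$. If $B$ contains $r$ full cells, then $r\ge2$ and $|B|<(r+2)h$. It therefore contains $\lfloor r/2\rfloor\ge(r+2)/5\ge|B|/(5h)$ disjoint pairs. The income is at least $\sigma|B|/40$, as required.

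We have used 20 actions and $d=3$. By Lemma 2 and $h\le2\sqrt T$, the regret is at least
$$\frac18\cdot\frac34\cdot\frac{\sigma T}{40}\ge\frac{T^{3/4}}{2500}.\qquad\square$$

## 4. EXTENSIONS

So far the player has known the excuse blocks. We now let them be chosen after play. For $k\ell\ge T$, let $\Pi$ be the set of partitions of the rounds into at most $k$ intervals, each of length at most $\ell$. Let
$$G=\max_{\mathcal P\in\Pi}g(\mathcal P).$$

**Theorem 3.** *For every admissible $f$ there is a randomized strategy that, given $k$ and $\ell$, achieves*
$$\mathbb Ef(V)\ge G-O\Big(c\sqrt{(k\ln m\ln T+\ell)/T}\Big).$$

With $k=\ell=2\sqrt T$ the regret is $\tilde O(T^{3/4})$, as in [2], but the benchmark can be higher by a constant. For example, take $f(x)=x$ and two actions with opposite outcomes $\pm1$ that change sign in the middle of each medium size block. The benchmark of [2] is 0, while $G=1$.

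We first record a tracking bound.

**Lemma 4.** *For losses in $[-1,1]$ and given $k$, there is an algorithm whose regret after any number $n$ of rounds, against any sequence of mixed strategies with at most $k$ constant pieces, is at most $7\sqrt{kn\log_2m}$.*

*Proof.* Let $\beta=1/\log_2m$ and $\Psi(x)=\sum_ix_i^{1+\beta}/(\beta(1+\beta))$. Its Hessian is $\mathrm{diag}(x_i^{\beta-1})$, and $\sum_ix_i^{1-\beta}\le m^\beta=2$ on the simplex. By Cauchy–Schwarz, $\Psi$ is $\frac12$-strongly convex in $\ell_1$. Its Bregman divergence satisfies $D(\alpha,x)\le\Psi(\alpha)+\beta\Psi(x)\le\log_2m$.

By the standard mirror descent inequality [3], with step size $\eta$ the regret against $\alpha$ in round $t$ is at most
$$\big(D(\alpha,x_t)-D(\alpha,x_{t+1})\big)/\eta+\eta.$$
Over at most $N$ rounds and $k$ pieces this sums to at most $k\log_2m/\eta+\eta N$. For the best $\eta$ this is $2\sqrt{kN\log_2m}$. Restart with $N=1,2,4,\dots$ and add up the bounds. □

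The difficulty in Theorem 3 is that the best partition can change completely whenever the target value drops, so the tracking regret is paid again. We offset this with the surplus collected while the target was higher.

*Proof of Theorem 3.* Let $\Delta=\sqrt{(k\log_2m\,\ln T+\ell)/T}$. We may assume $\Delta\le1$. Let $f^*$ be the maximum of $f$ on the unit ball. Put $\gamma_j=f^*-jc\Delta$ and $K_j=\{u:\|u\|\le1,\ f(u)\ge\gamma_j\}$.

Define $G_t$ like $G$, but take each minimum only over the blocks that end by round $t$. An empty minimum equals $f^*$. Then $G_t$ is known after round $t$, is nonincreasing in $t$, and satisfies $G_T=G$.

Let $j(t)$ be the least $j\ge0$ with $\gamma_j\le G_{t-1}$. *Phase $j$* is the interval of rounds with $j(t)=j$, and $n_j$ is its length. With $J=j(T)$ we have
$$\gamma_{J+1}\ge G-2c\Delta,\qquad J+1\le4/\Delta\le4\sqrt T.$$

*The strategy.* Maintain a vector $\lambda_t$ in the unit ball, with $\lambda_1=0$. In each phase run a fresh copy of the algorithm of Lemma 4 on the losses $\langle\lambda_t,O_{i,t}\rangle$, and sample the action from its output $x_t$. Let $q_t$ maximize $\langle\lambda_t,\cdot\rangle$ over $K_{j(t)}$, and put $r_t=O_tx_t-q_t$. Let $\lambda_{t+1}$ be the projection of $\lambda_t+\eta r_t$ onto the unit ball, where $\eta=1/\sqrt{\ell T}$.

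Since $\|r_t\|\le2$, the regret bound for online gradient ascent [16] gives
$$\Big\|\sum_tr_t\Big\|\le\sum_t\langle\lambda_t,r_t\rangle+\frac1{2\eta}+2\eta T.\tag{3}$$

*One phase.* Let phase $j$ end in round $t^*$. Since $G_{t^*-1}\ge\gamma_j$, there is a partition in $\Pi$ in which every block that ends before $t^*$ has $v(B)\ge\gamma_j$. For each of its blocks, let $\alpha_B$ be an optimal mixed strategy and $u_B$ its average outcome on $B$.

Among the blocks that meet the phase, all but at most two lie inside it and have $u_B\in K_j$. For such a block, with first round $a$,
$$\sum_{t\in B}\langle\lambda_t,O_t\alpha_B-q_t\rangle\le\sum_{t\in B}\langle\lambda_t,O_t\alpha_B-u_B\rangle=\sum_{t\in B}\langle\lambda_t-\lambda_a,O_t\alpha_B-u_B\rangle\le2\eta\ell|B|.$$
The last step uses $\|\lambda_t-\lambda_a\|\le2\eta(t-a)$. The two exceptional blocks contribute at most $4\ell$ within the phase. By Lemma 4, the sum of $\langle\lambda_t,r_t\rangle$ over the phase is at most $7\sqrt{kn_j\log_2m}+2\eta\ell n_j+4\ell$. Substituting into (3),
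$$\Big\|\sum_tr_t\Big\|\le7\sum_{j=0}^J\sqrt{kn_j\log_2m}+O(\Delta T).\tag{4}$$

*The surplus.* Put $\rho_j=(J+1-j)\Delta$. By the Lipschitz condition, $f\ge\gamma_{J+1}$ on the ball of radius $\rho_{j(t)}$ around $q_t$. By quasiconcavity, $f\ge\gamma_{J+1}$ also on the ball of radius $\bar\rho=\frac1T\sum_jn_j\rho_j$ around $\frac1T\sum_tq_t$. The arithmetic–geometric mean inequality gives
$$7\sum_j\sqrt{kn_j\log_2m}\le\sum_jn_j\rho_j+\frac{49k\log_2m}{4\Delta}\sum_{i=1}^{J+1}\frac1i=T\bar\rho+O(\Delta T).$$
By (4), the point $\frac1T\sum_tO_tx_t$ is within $O(\Delta)$ of that ball. Its value is therefore at least $G-O(c\Delta)$. Sampling costs at most $c/\sqrt T\le c\Delta$ more in expectation. □

## 5. OPEN QUESTIONS

For blocks that are not intervals, Theorem 1 decides whether the regret is sublinear but does not determine its order. It would be interesting to find a refinement of $\Gamma$ that does. For intervals, a gap of $\sqrt{\ln T}$ remains in high dimension, and a larger logarithmic gap remains in the plane.

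We do not know whether Theorem 2 holds in dimension 2, or against pure strategies. Our strategies also use full information, and we have not determined the optimal regret for a general collection under bandit feedback.

## APPENDIX

## A. OVERLAPPING INTERVALS

*Proof of Proposition 1.* For $n\ge2$ let $T=n^{18}$, $\ell=n^9$ and $L=n^{11}$. Divide the rounds into $n^6$ periods. Each period consists of $n$ *stretches* of length $L$, labelled $0,\dots,n-1$.

For $0\le i<n$, *track $i$* is the partition that cuts after round $t$ exactly when $t\equiv in^8\pmod\ell$ and $t$ is not in a stretch labelled $i$. Each stretch labelled $i$ lies in one *long* block of track $i$, which extends at most $\ell$ rounds beyond it on either side. The other blocks are *short*, and have length at most $\ell$. Let $\mathcal B$ consist of the blocks of all tracks.

Give every block weight $1/n$, and let it be its own core. The defect is zero. The short blocks of each track form a layer of cost $O(T/\sqrt\ell+\sqrt{T\ell})/n$. The long blocks form two layers, according to the parity of the position of their stretch, each of cost $O(T/\sqrt L+\sqrt{TL})/n$. The total is $O(T^{3/4})$.

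Now let $\mathcal P\subseteq\mathcal B$ be a disjoint subcollection, and fix a period. If blocks of $\mathcal P$ from two tracks meet the period, then two consecutive ones come from different tracks, and they leave a gap of at least $n^8$ rounds inside it. Otherwise all blocks of $\mathcal P$ that meet the period come from one track $i$. In that case either stretch $i$ is uncovered, or its long block belongs to $\mathcal P$.

If at least half the periods have $n^8$ or more uncovered rounds, then every cover by $\mathcal P$ has defect at least $n^{14}/2$.

If not, $\mathcal P$ contains $N\ge n^6/2$ long blocks. In one layer, each of them has at most one entry with $|C|>|B|/2$, and all its other entries satisfy $|B|\le2|B\setminus C|$. By Cauchy–Schwarz, the load that a layer puts on the long blocks is at most $2\sqrt N$ times its cost. These blocks contain at least $NL$ rounds, so every cover costs at least $\sqrt NL/2=\Omega(n^{14})$.

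In both cases $\Gamma_2(\mathcal P)=\Omega(n^{14})=\Omega(T^{7/9})$. □
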